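# The Best Trajectory Subspace: Rank and Channel Thresholds for Robust Projection in Time-Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust projection removes anomalies from a window of a time-series by fitting the window to the column space of the trajectory matrix. For a generic subspace, $\ell_1$ projection corrects a constant fraction of the window even when the rank $r$ is proportional to the window size $M$. This paper asks whether any time-series has a trajectory subspace that good. Among all linear recurrences, with arbitrary complex and repeated roots, the best background permits the correction of a constant fraction if and only if $r\le M^{1-\Omega(1)}$. Beyond this threshold, $\ell_1$ projection fails and every algorithm is unstable. More generally, no column space or null space of a Hankel or Toeplitz matrix is an almost Euclidean subspace of $\ell_1$ of proportional dimension. Additional channels remove the obstruction: at proportional rank, $\Theta(\log M)$ channels are necessary and sufficient. The construction also embeds $\ell_2^{N/2}$ into $\ell_1^N$ with constant distortion in $O(N\log N)$ operations.

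## I. Introduction

The RPE method of Rahmani, Deoras and Callot [1] writes a window as $x=b+s+z$. Here $b$ lies in the column space $\mathcal U$ of the trajectory matrix, $s$ is sparse, and $z$ is noise. The method starts from the $\ell_1$ projection

$$\hat b\in\arg\min_{u\in\mathcal U}\|x-u\|_1. \tag{1}$$

As the window grows, one would like two properties to hold.

**(a)** Without noise, (1) returns $b$ whenever at most a fixed fraction of the samples is corrupted.

**(b)** With noise, some algorithm tolerates such a fraction and guarantees $\|\hat b-b\|_1\le G\|z\|_1$ with a bounded gain $G$.

The guarantees in [1] treat $\mathcal U$ as an arbitrary subspace with given coherence parameters. Among arbitrary subspaces, (a) and (b) are attainable at proportional dimension [2, 3]. A trajectory subspace, however, is almost invariant under the shift. We ask what this costs when the background is chosen as favorably as possible. The contributions are the following.

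- For univariate series of finite rank, (a) and (b) are attainable exactly when $r\le M^{1-\Omega(1)}$. The impossibility result makes no assumption on the roots.
- At proportional dimension, (a) and (b) fail for every subspace of $\mathbb R^N$ that the cyclic shift moves in only $o(\log N)$ directions.
- A background with $O(\log M)$ channels attains (a) and (b) at proportional rank, so the logarithmic threshold is sharp.

### A. Definitions and notation

The window size $M$ is denoted by $M_1$ in [1]. The letters $c,C$ denote positive absolute constants that may change from line to line. Norms on $\mathbb C^N$ are averaged: $\|u\|_p=(\mathbb E_t|u(t)|^p)^{1/p}$, with $t$ uniform on $\{0,\dots,N-1\}$. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. We write $e(x)=e^{2\pi ix}$, $e_\lambda(t)=e(\lambda t/N)$ and $\hat u(\lambda)=\mathbb E_t\,u(t)\overline{e_\lambda(t)}$.

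**Definition 1.** The *distortion* of a subspace $\mathcal U\subset\mathbb R^N$ is
$$\Delta(\mathcal U)=\max_{0\ne u\in\mathcal U}\|u\|_2/\|u\|_1 .$$
The subspace is *$\epsilon$-concentrated* if there are $0\neq u\in\mathcal U$ and a set $S$ with $|S|\le\epsilon N$ such that $\|u_{S^c}\|_1\le\epsilon\|u\|_1$.

In terms of the parameters $\mu,\gamma,\kappa$ of [1], we have $\Delta=\sqrt N\gamma$. Also $\kappa=\mu\gamma\ge\Delta/N$, with equality when $\mu^2=1/N$.

**Definition 2.** A *recurrence subspace of rank $r$* consists of the windows $(b(0),\dots,b(M-1))$ of all real solutions of $\sum_{j=0}^r p_jb(t+j)=0$, where the $p_j$ are real and $p_0p_r\ne0$.

These are the trajectory subspaces of the finite-rank series considered in [1], provided the trajectory matrix has at least $r$ columns.

**Definition 3.** Let $Z$ be the cyclic shift on $\mathbb R^N$. The *shift defect* of $\mathcal U$ is $\dim(\mathcal U+Z\mathcal U)-\dim\mathcal U$.

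The trajectory matrix of a series with $n_c$ channels is the vertical stack of the $n_c$ individual trajectory matrices, so $N=n_cM$.

## II. Related Work

Work on the coherence of exponential sums either assumes separated frequencies [4] or bounds the worst case [5, 6]. Particular bad frequency sets, such as the picket fence, are also well known [7]. The present question concerns the best case.

### A. Thin sets of frequencies

If the roots are distinct $M$-th roots of unity, the question belongs to the theory of $\Lambda(p)$ sets. Such sets cannot contain additive cubes of large dimension [8, 9]. For these roots, the qualitative content of Theorem 2 is therefore classical, and our proof uses the same cubes.

In the other direction, Bourgain's theorem [10] gives bounded distortion for $r=M^{1-c}$. Talagrand [11] obtained distortion $O(\sqrt{\log M\log\log M})$ for a small fixed proportion of the characters. Guédon, Mendelson, Pajor and Tomczak-Jaegermann [12] treated all proportions, and they record Bourgain's example showing that the Walsh system forces a logarithmic loss. Theorem 3 interpolates between these results and serves as the converse to Theorem 2.

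All of these works concern spans of characters. A recurrence can have damped, repeated or clustered roots, and the column space of a general Hankel matrix need not contain any exponential. The main new results here are the obstructions for these subspaces (Theorems 2 and 5) and the matching channel bound (Theorem 6).

### B. Structured almost Euclidean subspaces

Kashin [2] proved that for every $\delta<1$ there are subspaces of $\mathbb R^N$ of dimension at least $\delta N$ whose distortion is bounded in terms of $\delta$ alone. Structured versions have been built from expander codes [13] and tensor products [14], with blocks of size $N^{\epsilon}$. Random partial circulant matrices have restricted isometry guarantees up to logarithmic factors [15]. Theorem 5 shows that, for consecutive rows, some unbounded loss occurs for every choice of the entries. The situation differs over finite fields, where quasi-cyclic codes of rate $1/2$ are asymptotically good [16].

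## III. Motivation: the problem of beats

Some backgrounds are plainly bad. A seasonal pattern of period $r$ can be supported on about $M/r$ samples, and a trend of high degree can live near one end of the window. One might hope to avoid such vectors by choosing the frequencies well.

However, two frequencies that differ by $\theta$ produce a beat with envelope $|1+e_\theta|$. In a large set of frequencies, some difference occurs many times. The corresponding beats then beat against each other, and the envelope becomes a product of many factors. Such a product is concentrated on a small part of the window. The next lemma explains why this matters.

**Lemma 1.** *Let $\mathcal U\subset\mathbb R^N$.*

*(i) If $s$ has at most $N/(16\Delta(\mathcal U)^2)$ non-zero elements, every solution of (1) satisfies $\|\hat b-b\|_1\le4\|z\|_1$.*

*(ii) Suppose $\mathcal U$ is $\epsilon$-concentrated with $\epsilon<1/2$. Then $\Delta(\mathcal U)\ge1/(2\sqrt\epsilon)$, and (1) fails on a noiseless window with at most $\epsilon N$ anomalies. Every algorithm that tolerates $\epsilon N$ anomalies has gain $G\ge1/\epsilon$.*

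## IV. Proposed Analysis and Construction

### A. The rank threshold for univariate series

The relevant parameter is the number of times the density $r/M$ can be multiplied by itself before reaching $1/M$.

**Theorem 2.** *Let $1\le r\le M/2$ and*
$$k=\frac{\log M}{\log(M/r)}.$$
*Every recurrence subspace of rank $r$ in $\mathbb R^M$ satisfies $\Delta\ge ck^{0.15}$ and is $Ck^{-1/16}$-concentrated.*

In particular, $\kappa\ge ck^{0.15}/M$ for every background of finite rank. The same parameter governs the converse.

**Theorem 3.** *Let $M\ge6$, let $r$ be even with $2\le r\le M/2$, and define $k$ as above. Some sum of $r/2$ real sinusoids has a trajectory subspace with $\mu^2=1/M$ and $\Delta\le C\sqrt{k\log(ek)}$.*

Since $k\le k_0$ is equivalent to $r\le M^{1-1/k_0}$, these theorems and Lemma 1 give the threshold.

**Corollary 4.** *Let $M\to\infty$ with even $r\le M/2$. Recurrence subspaces of rank $r$ with property (a) exist if and only if $r\le M^{1-c}$ for some fixed $c>0$ and all large $M$. The same holds for property (b), and for bounded distortion.*

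### B. The obstruction without a recurrence

At proportional dimension, approximate shift invariance alone is enough.

**Theorem 5.** *Let $\mathcal U\subset\mathbb R^N$ have dimension $\delta N>0$ and shift defect at most $\nu$, where $\nu\ge1$. Put $k=\delta^4\log N/\nu$. Then $\Delta(\mathcal U)\ge ck^{1/40}$, and $\mathcal U$ is $Ck^{-1/100}$-concentrated.*

Consider a stack of $n_c$ Hankel matrices. The upward shift of any column but the last agrees with the next column outside $n_c$ fixed rows. Hence the column space has shift defect at most $n_c+1$. Moreover, $\mathcal U$ and $\mathcal U^\perp$ have the same defect, because
$$\dim(\mathcal U^\perp+Z\mathcal U^\perp)=N-\dim(\mathcal U\cap Z\mathcal U).$$

Theorem 5 therefore applies, with $\nu=2$, to the column space and the null space of every Hankel or Toeplitz matrix. For example, for every Toeplitz matrix with $N$ columns and at most $0.99N$ rows, basis pursuit fails on some vector with $o(N)$ non-zero elements.

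### C. The channel threshold

The following construction gives each frequency its own random set of channel directions.

> **Algorithm 1: A well-spread subspace with $n_c$ channels**
>
> **Input:** $n_c\ge3$ and $M\ge12$.
>
> **1.** Fix a Kashin subspace $F\subset\mathbb R^{n_c}$ with dimension $n\ge0.9n_c$ and $\Delta(F)\le C$.
>
> **2.** For each integer $0<\lambda<M/2$, independently draw a uniformly random subspace $E_\lambda$ of codimension $\lfloor n/3\rfloor$ in the complexification of $F$.
>
> **Output:** The space $\mathcal W$ of all windows $t\mapsto\operatorname{Re}\sum_\lambda y_\lambda e(\lambda t/M)$ with $y_\lambda\in E_\lambda$.

**Theorem 6.** *Let $k=1+(\log M)/n_c$. The space $\mathcal W\subset\mathbb R^{n_cM}$ has dimension at least $n_cM/2$. With probability at least $0.9$,*
$$\Delta(\mathcal W)\le C\sqrt{k\log(ek)}.$$
*Some sum of sinusoids with $n_c$ channels has a trajectory subspace of the same dimension that satisfies the same bound.*

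Together with Theorem 5 and Lemma 1, this gives the second threshold.

**Corollary 7.** *Let $M\to\infty$. Backgrounds with $n_c$ channels, rank at least $n_cM/2$ and property (a) exist if and only if $n_c=\Omega(\log M)$. The same holds for property (b), and for bounded distortion.*

**Remark 1.** Take $M$ a power of two and $n_c=\lceil\log M\rceil$. Orthonormal bases of the $E_\lambda$ parametrize $\mathcal W$ isometrically, up to scale. Evaluating this map takes fewer than $M/2$ products with matrices of size at most $n_c\times n_c$, followed by $n_c$ fast Fourier transforms. This embeds $\ell_2^{N/2}$ into $\ell_1^N$ with constant distortion in $O(N\log N)$ operations. We know of no earlier embedding with these parameters.

**Remark 2.** The thresholds are sharp, but the rates beyond them are determined only up to the exponent of $k$. For recurrences, the exponent of the optimal distortion lies between $0.15$ and $1/2$, and we have not closed this gap. The results are asymptotic and concern adversarially placed anomalies. They make no prediction for the window size $30$ used in [1], and we report no experiments.

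## V. Conclusion

The shift structure of a trajectory matrix limits robust projection, however the background is chosen. A univariate recurrence can support a constant fraction of anomalies only when its rank is smaller than the window by a power. At proportional rank, the performance of a generic subspace is recovered, up to constants, exactly when the number of channels is at least logarithmic in the window size.

## Proofs of the theoretical results

We write $\mathcal U_{\mathbb C}$ for the complexification of $\mathcal U$. It suffices to find concentrated vectors, or vectors of large distortion, in $\mathcal U_{\mathbb C}$. Passing to the real or imaginary part loses at most a factor of two.

### Proof of Lemma 1

(i) Let $S$ be the support of $s$ and $u=\hat b-b$. Optimality gives $\|s-u\|_1\le\|s\|_1+2\|z\|_1$, and hence
$$\|u_{S^c}\|_1-\|u_S\|_1\le2\|z\|_1.$$
By Cauchy–Schwarz, $\|u_S\|_1\le\sqrt{|S|/N}\,\|u\|_2\le\|u\|_1/4$. The claim follows.

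(ii) Take $u,S$ from Definition 1. Then $\|u\|_1/2\le\|u_S\|_1\le\sqrt\epsilon\|u\|_2$, which bounds the distortion.

The window $x=u_S$ has the decomposition $(b,s,z)=(0,u_S,0)$. Since $\|x-u\|_1<\|x\|_1$, projection (1) does not return $0$.

An algorithm with finite gain must return $0$ on this window. The window also has the decomposition $(u,0,-u_{S^c})$, so $\|u\|_1\le G\epsilon\|u\|_1$. ∎

### A lemma on modulations

Both lower bounds reduce to the following statement. Its proof runs the Hilbert–Szemerédi cube argument while keeping the beats nearly independent.

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. Let $K=2^d\ge2$, and let $0\ne v\in\mathbb C^N$ satisfy $\|v\|_\infty\le B\|v\|_1$. Let $A\subset\mathbb Z_N$ have $|A|\ge\alpha N$. Suppose that, for every $a\in A$, the vector $ve_a$ is within $\|v\|_1/K$ of $\mathcal U_{\mathbb C}$ in the norm $\|\cdot\|_2$. If*
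$$K\log(2/\alpha)\le\tfrac12\log N,\qquad C_0(KB)^2\le\sqrt N, \tag{2}$$
*then $\Delta(\mathcal U)\ge cK^{0.151}$, and $\mathcal U$ is $CK^{-0.064}$-concentrated.*

*Proof.* For $q\in\{\frac12,1,2\}$, put
$$c_q=\int_0^1|1+e(x)|^q\,dx=\frac{\Gamma(1+q)}{\Gamma(1+q/2)^2}.$$
Thus $c_{1/2}=1.0787\ldots$, $c_1=4/\pi$ and $c_2=2$. Call $\theta\in\mathbb Z_N$ *good for $f$* if, for all three values of $q$,
$$\big|\mathbb E|f(1+e_\theta)|^q-c_q\mathbb E|f|^q\big|\le10^{-4}c_q\mathbb E|f|^q. \tag{3}$$

We first bound the number of bad $\theta$. Fix $Q$ such that the Fejér means of degree $Q$ approximate the three functions $|1+e(x)|^q$ uniformly within $10^{-5}$. Their constant coefficients are $c_q$, and their other coefficients have modulus at most $2$. With $h=|f|^q$, inequality (3) therefore holds if
$$|\hat h(n\theta)|\le10^{-5}Q^{-1}\mathbb Eh\qquad(1\le n\le Q).$$

By Parseval, at most $10^{10}Q^2\,\mathbb Eh^2/(\mathbb Eh)^2$ frequencies exceed this level. The map $\theta\mapsto n\theta$ is at most $n$-to-one. For each of the three values of $q$,
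$$\mathbb Eh^2/(\mathbb Eh)^2\le\|h\|_\infty/\mathbb Eh\le(\|f\|_\infty/\|f\|_1)^2 .$$
Hence at most $C_0(\|f\|_\infty/\|f\|_1)^2$ values of $\theta$ are bad.

Start from $f_0=v$ and $A_0=A$. For $j<d$ we choose $\theta_j$ good for $f_j$ and set
$$f_{j+1}=f_j(1+e_{\theta_j}),\qquad A_{j+1}=A_j\cap(A_j-\theta_j),$$
while maintaining $|A_j|\ge2N(\alpha/2)^{2^j}$.

To see that this is possible, note that $\|f_j\|_\infty\le2^j\|v\|_\infty$ and $\|f_j\|_1\ge\|v\|_1$. By (2), at most $\sqrt N\le|A_j|/2$ values are bad. Since $\sum_\theta|A_j\cap(A_j-\theta)|=|A_j|^2$, some good value gives $|A_{j+1}|\ge|A_j|^2/(2N)$, as required.

Take $a\in A_d$ and put $f=f_de_a$. This vector is a sum of $K$ vectors $ve_{a'}$ with $a'\in A$. Hence some $u\in\mathcal U_{\mathbb C}$ satisfies $\|u-f\|_2\le\|v\|_1$. By (3),
$$1.273^d\le\frac{\|f\|_1}{\|v\|_1}\le1.2734^d,\qquad \|f\|_2\ge1.4141^d\|v\|_1,\qquad \mathbb E|f|^{1/2}\le1.079^d\|v\|_1^{1/2}.$$
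It follows that $\|u\|_2/\|u\|_1\ge c(1.4141/1.2734)^d\ge cK^{0.151}$.

Finally, put
$$\tau=\frac{\mathbb E|f|^{1/2}}{\|f\|_1^{1/2}}\le\Big(\frac{1.079}{\sqrt{1.273}}\Big)^d\le K^{-0.064},\qquad S=\{t:|f(t)|>\|f\|_1\}.$$
Markov's inequality gives $|S|\le\tau N$. Outside $S$ we have $|f|\le|f|^{1/2}\|f\|_1^{1/2}$, so $\|f_{S^c}\|_1\le\tau\|f\|_1$. Therefore
$$\|u_{S^c}\|_1\le(\tau+1.273^{-d})\|f\|_1,\qquad \|u\|_1\ge\|f\|_1/5.$$
This proves the concentration bound. ∎

### Proof of Theorem 2

Let $K$ be the largest power of two not exceeding $c_1k/\log(ek)$, where $c_1$ is a small absolute constant. We may assume that $K$ is large, since otherwise $k$ is bounded and the claim is trivial. Note that $K\le k\le\log_2M$, so $M$ is also large. It suffices to prove the conclusions of Lemma 8 for this $K$.

Write the $r$ roots of the recurrence, with multiplicity, as $e^{\zeta/M}$ with $0\le\operatorname{Im}\zeta<2\pi M$. Tile the $\zeta$-plane by a grid of half-open squares of side $2\pi/(100K^2)$, with a vertex at the origin. Each square has diameter less than $1/(10K^2)$.

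We use the following observation. Suppose $w\ge0$ satisfies $w(t+1)\ge e^{K^2/M}w(t)$ throughout the window, and let $S$ consist of the last $\lceil M/K\rceil$ samples. Comparing $w(t)$ with $w(t+|S|)$ gives
$$\|w_{S^c}\|_1\le e^{-K}\|w\|_1. \tag{4}$$

*Case 1: some root has $|\operatorname{Re}\zeta|\ge K^2$.* Apply (4) to $|e^{\zeta t/M}|$, reversing time if necessary. The subspace is $(2/K)$-concentrated, and Lemma 1(ii) bounds its distortion.

*Case 2: all roots have $|\operatorname{Re}\zeta|<K^2$, and some square contains $n+1$ roots $\zeta_0,\dots,\zeta_n$, where $n=2K^2$.* The divided difference of $\zeta\mapsto e^{\zeta t/M}$ at these nodes is a vector $u\in\mathcal U_{\mathbb C}$. By the Hermite–Genocchi formula, $u(t)$ equals $(t/M)^n/n!$ times an average of $e^{\zeta t/M}$ over the convex hull of the nodes. Thus $|u(t)|$ is within a factor of two of
$$w(t)=\frac{(t/M)^n}{n!}\,e^{t\operatorname{Re}\zeta_0/M}.$$
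Since $1+1/t\ge e^{1/M}$ for $1\le t<M$, we have $w(t+1)\ge e^{(n-K^2)/M}w(t)$. Inequality (4) again shows that the subspace is $(2/K)$-concentrated.

*Case 3: neither of the above holds.* At least $r/(2K^2)$ squares contain a root. Modulo translation by $2\pi i$, at most $3400K^6$ squares meet the strip $|\operatorname{Re}\zeta|<K^2$. Hence there are a root $\zeta_0$ and a set $A$ of at least $r/(6800K^8)$ integers, distinct modulo $M$, such that each $\zeta_0+2\pi ia$ with $a\in A$ is within $1/(10K^2)$ of a root $\zeta_a$.

Put $v(t)=e^{\zeta_0t/M}$. On at least $M/K^2$ samples we have $|v|\ge\|v\|_\infty/e$. Consequently $\|v\|_\infty\le eK^2\|v\|_1$ and $\|v\|_2\le2K\|v\|_1$. Also,
$$|e^{\zeta_at/M}-v(t)e_a(t)|\le|v(t)|/(5K^2).$$

The approximation hypothesis of Lemma 8 thus holds, with $B=eK^2$ and $\alpha=r/(6800K^8M)$. For small $c_1$,
$$K\log(2/\alpha)\le K\big(\log(M/r)+8\log K+10\big)\le CK\log(ek)\log(M/r)\le\tfrac12\log M.$$
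The second condition in (2) holds because $K\le\log_2M$ and $M$ is large. Lemma 8 completes the proof. ∎

### Proof of Theorem 5

Let $r=\delta N$. Let $K$ be the largest power of two not exceeding $c_1k^{1/6}$. As before, we may assume that $K$, and hence $N$, is large. Set
$$\eta=\frac{\sqrt\delta}{15K},\qquad D=\Big\lceil\frac{12\nu}{\delta\eta^2}\Big\rceil,\qquad L=\Big\lceil\frac{8D}{\eta^2}\Big\rceil.$$
Then $L\le C\nu K^4/\delta^3$, so $L\le\log N$ for small $c_1$.

*Step 1: the projector is nearly banded in frequency.* Let $P$ be the orthogonal projector onto $\mathcal U_{\mathbb C}$, with entries $P_{\lambda\lambda'}$ in the basis $(e_\lambda)$. Since $\dim(\mathcal U\cap Z^j\mathcal U)\ge r-j\nu$,
$$\sum_{\lambda,\lambda'}|P_{\lambda\lambda'}|^2\,\big|e(j(\lambda-\lambda')/N)-1\big|^2=\|Z^jPZ^{-j}-P\|_F^2\le2j\nu.$$

Average this over $1\le j\le\lceil N/D\rceil$. If $\lambda$ and $\lambda'$ have cyclic distance at least $D$, the average of $e(j(\lambda-\lambda')/N)$ has modulus at most $1/2$. The average of the second factor is then at least $1$. So these pairs contribute at most $3\nu N/D\le\eta^2r/4$ to $\sum|P_{\lambda\lambda'}|^2=r$.

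*Step 2: many short frequency intervals contain vectors close to $\mathcal U_{\mathbb C}$.* We compare the trace with the Frobenius norm, as in Landau's method [17]. Split $\mathbb Z_N$ into at most $2N/L$ arcs of length at most $L$, and rotate the partition at random. A pair at distance less than $D$ is separated with probability at most $2D/L\le\eta^2/4$. For some rotation, the entries of $P$ outside the diagonal blocks therefore have total squared modulus at most $\eta^2r/2$.

Let $\xi$ range over the eigenvalues of all the diagonal blocks. They lie in $[0,1]$ and satisfy
$$\sum\xi=r,\qquad\sum\xi(1-\xi)\le\eta^2r/2.$$
Hence at least $r/2$ of them exceed $1-\eta^2$. Blocks with fewer than $\delta L/8$ such eigenvalues account for at most $r/4$ of them. So at least $r/(4L)$ blocks have $n\ge\delta L/8$ such eigenvalues. In each of these blocks, every $w$ in the span of the corresponding eigenvectors satisfies $\|w-Pw\|_2\le\eta\|w\|_2$.

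*Step 3: one of these vectors is flat.* Let $w_1,\dots,w_n$ be orthonormal eigenvectors from Step 2 in one such block. The function $\sum_i|w_i(t)|^2$ is at most $L$ and has mean $n$. Averaging over signs gives a vector $w=\sum\pm w_i$ with $\|w\|_2^2=n$ and $\|w\|_4^4\le3nL$. Hölder's inequality $\|w\|_2^3\le\|w\|_1\|w\|_4^2$ yields
$$\|w\|_1\ge\sqrt{n/(3L)}\,\|w\|_2\ge\sqrt\delta\,\|w\|_2/5.$$
Normalize $\|w\|_2=1$. Write $w=v_ae_a$, where $a$ is the first frequency of the arc and $v_a\in\operatorname{span}(e_0,\dots,e_{L-1})$.

*Step 4: many of the shapes $v_a$ nearly coincide.* The unit sphere of this span is covered by $(3/\eta)^{2L}$ balls of radius $\eta$. One ball contains $v_a$ for all $a$ in a set $A$ of density at least
$$\alpha=\frac{\delta}{4L}\Big(\frac\eta3\Big)^{2L}.$$
Let $v$ be one of these vectors. For each $a\in A$, the vector $ve_a$ is within $3\eta\le\|v\|_1/K$ of $\mathcal U_{\mathbb C}$. Moreover, $\|v\|_\infty\le\sum|\hat v|\le L\|v\|_1$. Finally,
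$$K\log(2/\alpha)\le CKL\log(1/\eta)\le C\nu K^6/\delta^4\le\tfrac12\log N$$
for small $c_1$. The second condition in (2) holds since $K,L\le\log N$. Lemma 8 gives the theorem, because $0.151/6>1/40$ and $0.064/6>1/100$. ∎

### A lemma on random subspaces

For $u:\mathbb Z_M\to\mathbb R^n$, let $|u(t)|$ be the Euclidean length and $\|u\|_p=(\mathbb E_t|u(t)|^p)^{1/p}$. Put $\Lambda=\{\lambda\in\mathbb Z:0<\lambda<M/2\}$.

**Lemma 9.** *Let $E_\lambda\subset\mathbb C^n$, $\lambda\in\Lambda$, be independent random subspaces. Suppose that, for every $y\neq0$,*
$$\mathbb P\big[\operatorname{dist}(y,E_\lambda)\le|y|/32\big]\le\rho<1.$$
*Put $k=1+(n+\log M)/\log(1/\rho)$. With probability at least $0.9$, every $u=\operatorname{Re}\sum_{\lambda\in\Lambda}y_\lambda e_\lambda$ with $y_\lambda\in E_\lambda$ satisfies*
$$\|u\|_2\le C\sqrt{k\log(ek)}\,\|u\|_1.$$

The proof encodes an approximation of $u$ by the updates of an online algorithm. This is the device behind the covering bounds of [18], used here at all scales in a single run. Working in $L_q$ with $q$ close to $1$ follows [11].

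*Proof.* Let $p=3+\log k$, $q=p/(p-1)$ and $\Phi(w)=\frac12\|w\|_p^2$. Gradients are taken with respect to the averaged inner product.

The outer power in $\Phi=\frac12(\mathbb E|w|^p)^{2/p}$ is concave. So, for $w\ne0$, the second derivative of $\Phi$ in a direction $h$ is at most
$$(p-1)\|w\|_p^{2-p}\,\mathbb E|w|^{p-2}|h|^2\le(p-1)\|h\|_p^2.$$
Since $\Phi$ is continuously differentiable, this gives
$$\Phi(w+h)\le\Phi(w)+\langle\nabla\Phi(w),h\rangle+\tfrac p2\|h\|_p^2. \tag{5}$$

Fix a $1/2$-net $Y$ of the unit sphere of $\mathbb C^n$ with $|Y|\le25^n$. Put $\epsilon_j=2^{-j}$ for $0\le j\le J=\lceil\frac12\log_2M\rceil+6$.

*Encoding.* Given $u$ with $\|u\|_2=1$, start from $w=0$ and run stages $j=0,\dots,J$. Throughout, write $g=\nabla\Phi(w)$. While some $\lambda\in\Lambda$ has $|\hat u(\lambda)-\hat g(\lambda)|>\epsilon_j$, choose $y\in Y$ such that $h=\operatorname{Re}(ye_\lambda)$ satisfies $\langle u-g,h\rangle\ge\epsilon_j/2$. Then replace $w$ by $w+\epsilon_jh/(2p)$.

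Since $\|h\|_p\le1$, inequality (5) shows that each update lowers $\Phi(w)-\langle u,w\rangle$ by at least $\epsilon_j^2/(8p)$. This quantity starts at $0$ and is at least $-\frac12\|u\|_q^2$. Hence every stage terminates, and the values $\epsilon_j^2$ summed over all updates total at most $4p\|u\|_q^2$. If $n_j$ is the number of updates made up to the end of stage $j$, then
$$\sum_jn_j\epsilon_j^2\le\tfrac{16}3\,p\|u\|_q^2. \tag{6}$$

*Union bound.* Each update is described by its stage, $\lambda$ and $y$, so there are at most $R=(J+1)M25^n$ possibilities. A *record* consists of $m$ updates and a final stage $j$. For $m\ge1$ there are at most $R^{2m}$ records. Without reference to the $E_\lambda$, a record determines $g$ and the set
$$A=\{\lambda\in\Lambda:|\hat g(\lambda)|\ge32\epsilon_j\}.$$

Call the record *compatible* if $\operatorname{dist}(\hat g(\lambda),E_\lambda)\le|\hat g(\lambda)|/32$ for every $\lambda\in A$. This has probability at most $\rho^{|A|}$. Outside an event of probability at most $\sum_{m\ge1}R^{-m}\le0.1$, every compatible record therefore satisfies
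$$|A|\le\frac{3m\log R}{\log(1/\rho)}\le Ckm. \tag{7}$$
For $m=0$ this holds because $g=0$.

*Conclusion.* Assume (7), and take $u$ as in the lemma with $\|u\|_2=1$. At the end of stage $j$ we have $|\hat u-\hat g|\le\epsilon_j$ on $\Lambda$, and $\hat u(\lambda)\in E_\lambda$. The record is thus compatible, and
$$\#\{\lambda\in\Lambda:|\hat u(\lambda)|\ge33\epsilon_j\}\le Ckn_j.$$

We have $\sum_\Lambda|\hat u|^2=1/2$, and the coefficients smaller than $33\epsilon_J$ contribute at most $1/4$. Grouping the others dyadically and using (6),
$$\tfrac14\le66^2\sum_jCkn_j\epsilon_j^2\le Ckp\|u\|_q^2.$$
By interpolation, $\|u\|_q\le\|u\|_1^{1-2/p}$. Hence
$$\|u\|_1^{-1}\le(Ckp)^{\frac12+\frac1{p-2}}\le C\sqrt{k\log(ek)}.\qquad∎$$

### Proof of Theorem 3

Apply Lemma 9 with $n=1$. Take $E_\lambda=\mathbb C$ with probability $\rho=3r/(2M)\le3/4$, and $E_\lambda=\{0\}$ otherwise. Since $\log(1/\rho)\ge0.4\log(M/r)$, the parameter in the lemma is at most $Ck$.

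The number of selected frequencies is binomial with mean at least $r/2$, which is an integer. It is therefore at least $r/2$ with probability at least $1/2$. Choose an outcome for which this and the conclusion of Lemma 9 both hold, and keep $r/2$ of the frequencies.

The sum of the corresponding cosines has the span of these cosines and sines as its trajectory subspace. This span inherits the distortion bound. Its orthonormal basis has squared row norms $r/M$, so $\mu^2=1/M$. ∎

### Proof of Theorem 6

Let $n'=\lfloor n/3\rfloor$. Since $n\ge3$, we have $n'\ge n/5$. The dimension of $\mathcal W$ is
$$2(n-n')|\Lambda|\ge0.6\,n_c(M-2)\ge n_cM/2.$$

For a unit vector $y$ in the complexification of $F$, the variable $\operatorname{dist}(y,E_\lambda)^2$ has the $\mathrm{Beta}(n',n-n')$ distribution. This is the law of the $n'$-th smallest of $n-1$ independent uniform variables. Hence
$$\mathbb P[\operatorname{dist}(y,E_\lambda)\le1/32]\le2^n\,2^{-10n'}\le2^{-n}.$$

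Lemma 9 applies after identifying $F$ isometrically with $\mathbb R^n$, and its parameter is at most $Ck$. With probability at least $0.9$, every $u\in\mathcal W$ then satisfies
$$(\mathbb E_t|u(t)|^2)^{1/2}\le C\sqrt{k\log(ek)}\;\mathbb E_t|u(t)|.$$
Since $u(t)\in F$, we also have $|u(t)|\le Cn_c^{-1/2}\sum_i|u_i(t)|$. Dividing by $\sqrt{n_c}$ gives the bound on $\Delta(\mathcal W)$.

It remains to realize such a subspace by a single series. Let $r=\dim\mathcal W$. The space $\mathcal W$ has a basis consisting of the real and imaginary parts of vectors $y_ie(\omega_it/M)$, $1\le i\le r/2$, with repeated frequencies $\omega_i\in\Lambda$. Perturb the $\omega_i$ slightly so that they become distinct in $(0,M/2)$. By continuity, the dimension is unchanged and the distortion changes by at most a factor of two.

Now consider the series $\operatorname{Re}\sum_iy_ie(\omega_it/M)$. Its trajectory matrix factors as the complex form of this basis times a Vandermonde matrix with $r$ distinct nodes. With at least $r$ columns, its column space is the perturbed subspace. ∎
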